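\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\df}{{\rm df}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hC}{\widehat{C}}

\title{A short proof of the double descent formulas \\ for linear regression with random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bach's almost sure asymptotic equivalents for the bias and variance of minimum norm least-squares with random projections, for sub-Gaussian data and projections and a general covariance matrix. We read the excess risk off the slope of the optimal value of a perturbed ridge problem. This value involves a single matrix inverse, so one leave-one-out estimate and one scalar derivative give the bias and the variance on both sides of the interpolation threshold. The only probabilistic results taken for granted are three classical concentration inequalities.
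\end{abstract}

\section{Introduction}

Least-squares regression on $m$ random projections of the inputs is one of the simplest models with a full double descent curve~\cite{belkin}: for a fixed problem with $n$ observations, the excess risk can be U-shaped for $m<n$, blows up near $m=n$, and decreases afterwards. Bach~\cite[Prop.~4]{bach} described this curve by four asymptotic equivalents, a bias and a variance in each regime.

The risk is quadratic in the estimator, so its closed form contains two resolvents. The proof in~\cite{bach} therefore builds, on top of the convergence of Stieltjes transforms, equivalents for products of two resolvents. It then expands the bias and the variance in the data and in the projections, in an order that depends on the regime, and refers to~\cite{dobriban} for the limit of zero regularization.

Other routes lead to the same formulas. Second-order equivalents for sketched inverses are deduced in~\cite{lejeune} from~\cite{rubio} by analytic continuation, and~\cite{patil} reduces the sketched risk to that of ridge regression under a freeness assumption. The shortest calculation we know of uses the $S$-transform~\cite{atanasov}, with Gaussian universality and deterministic equivalence as working principles. For a positive ridge penalty, a much longer argument in~\cite{defilippis} gives non-asymptotic bounds for a more general model.

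In this paper, we prove the result of~\cite{bach} without writing the risk in closed form. We add $t$ times the excess risk to the training objective, estimate the optimal value, and take its slope at $t=0$. This removes the two-resolvent equivalents, complex analysis and free probability, as well as the separate analysis of the two regimes. The perturbation is a known device, used for instance to prove universality of test errors~\cite{hu,montanari}. Our contribution is the short and complete proof that it allows here, once it is combined with an elementary singular value bound. We proceed as follows.
\begin{itemize}
\item Section~\ref{sec:setup} gives the model. Section~\ref{sec:rmt} states our two random matrix estimates, which are proved in full in Appendix~\ref{app:rmt}.
\item Section~\ref{sec:ridge} obtains one formula, valid in both regimes, for the risk with a slowly vanishing ridge penalty.
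\item Section~\ref{sec:rp} removes the penalty and deduces the four equivalents (Prop.~\ref{prop:main}).
\end{itemize}

\section{High-dimensional set-up}
\label{sec:setup}

We observe $y = X\theta_\ast+\varepsilon \in \rb^n$, where $X = Z\Sigma^{1/2} \in \rb^{n\times d}$, and we draw a projection matrix $S\in\rb^{d\times m}$. The noise $\varepsilon$ is independent of $(Z,S)$, with mean zero and covariance matrix $\sigma^2 I$. The estimator is $\hat\theta = S(XS)^{+}y$, where $^+$ denotes the pseudo-inverse, and its excess risk given $(Z,S)$ is
\[
\cR = \E_\varepsilon\big[(\hat\theta-\theta_\ast)^\top\Sigma(\hat\theta-\theta_\ast)\big] = \cR^{(\rm bias)}+\cR^{(\rm var)}.
\]
The two terms are the values of $\cR$ for $\sigma=0$ and for $\theta_\ast=0$. As $n\to\infty$, we assume:
\begin{itemize}
\item[\textbf{(H1)}] $Z$ and $S$ are independent. Each has i.i.d.\ centered entries with unit variance and bounded sub-Gaussian norm.
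\item[\textbf{(H2)}] $\Sigma$ is bounded in operator norm, and its spectral measure converges to a probability measure~$\mu$ with compact support in $(0,\infty)$.
\item[\textbf{(H3)}] $d/n\to\gamma$ and $m/n\to\delta>0$, with $\delta\neq1$ and $\gamma>\min(\delta,1)$.
\end{itemize}
These are the assumptions of~\cite{bach}, except that we need none on the deterministic vector $\theta_\ast$. The two restrictions in \textbf{(H3)} are implicit there: the first places us in one of the two regimes, and the second makes the parameter $\kappa$ below well defined. We return to the boundary cases at the end of Section~\ref{sec:rp}.

\paragraph{Rescaling}
We write $\|\cdot\|$ for the Euclidean and operator norms, and set
\[
\beta=\Sigma^{1/2}\theta_\ast,\qquad T=\Sigma^{1/2}S/\sqrt m,\qquad F=ZT/\sqrt n,\qquad \hat\eta=F^+y/\sqrt n .
\]
Then $y=Z\beta+\varepsilon$ and $\cR=\E_\varepsilon\|T\hat\eta-\beta\|^2$.

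\paragraph{Degrees of freedom}
For $\kappa>0$ and $j\in\{1,2\}$, let
\[
\df_j(\kappa)=\tr\big[\Sigma^j(\Sigma+\kappa I)^{-j}\big],\qquad
L_j(\kappa)=\kappa^j\beta^\top(\Sigma+\kappa I)^{-j}\beta=\kappa^j\theta_\ast^\top\Sigma(\Sigma+\kappa I)^{-j}\theta_\ast .
\]
Differentiating in an eigenbasis of $\Sigma$ gives
\begin{equation}
\label{eq:deriv}
\kappa\,\df_1'=\df_2-\df_1,\qquad \kappa L_1'=L_1-L_2 .
\end{equation}
We have $\frac1n\df_j(\kappa)\to\gamma\int(\frac{s}{s+\kappa})^j d\mu(s)$, and for $j=1$ this limit decreases strictly and continuously from $\gamma$ to $0$. Hence, if $\kappa$ depends on $n$ and $\frac1n\df_1(\kappa)\to x\in(0,\gamma)$, then $\kappa$ has a limit in $(0,\infty)$ determined by $x$, and $\frac1n(\df_1-\df_2)$ has a positive limit. Along such a sequence, $L_j$ is of exact order $\|\beta\|^2$, and replacing $\kappa$ by an equivalent sequence multiplies $\df_j$ and $L_j$ by $1+o(1)$.

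\section{Random matrix theory tools}
\label{sec:rmt}

\subsection{Notation and classical inequalities}

Let $\ell=(\log n)^2$. All bounds are meant for $n$ large, and $c$ denotes positive constants that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $n^{O(1)}e^{-\ell}$. We may intersect polynomially many such events with common constants, and by the Borel--Cantelli lemma, they hold almost surely for all large $n$. By Markov's inequality, every random variable satisfies $|\xi|\leqslant e\|\xi\|_{L^\ell}$ w.o.p.

We write $\xi\approx\xi'$ if $|\xi-\xi'|\leqslant\ell^{O(1)}/\sqrt n$ w.o.p. This relation survives multiplication by any fixed power of $\ell$. For matrices of size $O(n)$, $M\approx M'$ means that $v^\top Mv'\approx v^\top M'v'$ for each pair of deterministic unit vectors, with constants independent of the pair. It implies $\frac1n\tr M\approx\frac1n\tr M'$. For deterministic matrices, it is a bound in operator norm.

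We use three standard inequalities, where $q\geqslant2$.
\begin{itemize}
\item The Hanson--Wright inequality~\cite{hw}, in moment form. If $z$ is a row of $Z$ or a column of $S$, and $M,v,v'$ are deterministic, then
\begin{equation}
\label{eq:hw}
\|z^\top Mz-\tr M\|_{L^q}\leqslant cq\|M\|_F,\quad\mbox{and hence}\quad \|(v^\top z)(z^\top v')\|_{L^q}\leqslant cq\|v\|\|v'\| .
\end{equation}
\item Burkholder's inequality, in the form given in~\cite{rio}. Martingale differences $\xi_i$ satisfy $\|\sum_i\xi_i\|_{L^q}^2\leqslant q\sum_i\|\xi_i\|_{L^q}^2$.
\item The bound $\|Z\|+\|S\|\leqslant c\sqrt n$, valid with probability at least $1-4e^{-n}$~\cite[Theorem 4.4.5]{vershynin}. In particular, $\|T\|=O(1)$ w.o.p.
\end{itemize}

\subsection{Equivalent of a single resolvent}

Inside an inverse, an empirical covariance matrix behaves like a multiple of the population one. This fact is well known~\cite{rubio,louart}. We prove the following version in Appendix~\ref{app:resolvent}.

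\begin{proposition}
\label{prop:resolvent}
Assume \textbf{(H1)} and \textbf{(H3)}, and let $z_1,\dots,z_N$ be the rows of $Z$ or the columns of $S$. Let $B\in\rb^{d\times p}$ and $A\succ0$ be deterministic, with $p=O(n)$ and $\|B\|+\|A^{-1}\|\leqslant\ell^{O(1)}$. Set $C=B^\top B$ and $\hC=\frac1N\sum_iB^\top z_iz_i^\top B$. If a deterministic $a\in[0,1]$ satisfies
\[
h(a):=a+\frac aN\tr\big[C(aC+A)^{-1}\big]\approx1,
\]
then $(\hC+A)^{-1}\approx(aC+A)^{-1}$, with constants that depend only on those in the hypotheses.
\end{proposition}

We apply it to the projections at once. Let $\kappa$ be deterministic and bounded away from $0$ and $\infty$, with $b=1-\df_1(\kappa)/m\geqslant\ell^{-O(1)}$. For $N=m$, $B=\Sigma^{1/2}$ and $A=\kappa bI$, we have $\hC=TT^\top$ and $h(b)=1$. This gives the first relation below, and the second follows by subtracting it from $I$ and taking traces:
\begin{equation}
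\label{eq:S}
\kappa b\,(TT^\top+\kappa bI)^{-1}\approx\kappa(\Sigma+\kappa I)^{-1},\qquad
\frac1n\tr\big[T^\top T(T^\top T+\kappa bI)^{-1}\big]\approx\frac1n\df_1(\kappa).
\end{equation}

\subsection{Smallest singular value}

To remove the ridge penalty, we must rule out very small singular values of $F$. Locating the edge of the spectrum exactly is hard~\cite{bai98}, but we can afford to lose a logarithmic factor, and the short argument of Appendix~\ref{app:smin} is then enough.

\begin{proposition}
\label{prop:smin}
Assume \textbf{(H1)}--\textbf{(H3)}. W.o.p., the $\min(m,n)$ singular values of $F$ are all at least $c/\sqrt\ell$.
\end{proposition}

\section{Analysis of ridge regression with a vanishing penalty}
\label{sec:ridge}

We fix $\lambda=\ell^{-2}$ and consider the optimal value
\[
\Phi(t)=\E_\varepsilon\min_{\eta\in\rb^m}\Big\{\frac1n\|y-ZT\eta\|^2+\lambda\|\eta\|^2+t\,\|T\eta-\beta\|^2\Big\}.
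\]
W.o.p., the objective is strongly convex for all $|t|\leqslant\ell^{-3}$. For $t=0$, its minimizer is the ridge estimator $\hat\eta_\lambda=(F^\top F+\lambda I)^{-1}F^\top y/\sqrt n$, with risk $\cR_\lambda=\E_\varepsilon\|T\hat\eta_\lambda-\beta\|^2$. Evaluating the objective at $\hat\eta_\lambda$ gives $\Phi(t)\leqslant\Phi(0)+t\cR_\lambda$. Thus, for $t_-<0<t_+$,
\begin{equation}
\label{eq:sandwich}
\frac{\Phi(t_+)-\Phi(0)}{t_+}\ \leqslant\ \cR_\lambda\ \leqslant\ \frac{\Phi(t_-)-\Phi(0)}{t_-}.
\end{equation}
Three values of $\Phi$ will therefore determine the risk. The resulting expression is a rearrangement of the one in~\cite{defilippis}.

\begin{proposition}
\label{prop:ridge}
Assume \textbf{(H1)}--\textbf{(H3)}, $\|\beta\|\leqslant1$ and $\sigma\leqslant1$. Almost surely,
\begin{equation}
\label{eq:master}
\cR_\lambda+\sigma^2=\frac{\sigma^2+(1-r)L_1+rL_2}{1-\frac1n\big[(1-r)\df_1+r\,\df_2\big]}+o(1),\qquad\mbox{with}\quad r=\frac{m-\df_1}{m-\df_2},
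\end{equation}
where all functions are evaluated at any $\kappa$ such that $\df_1(\kappa)\sim\min(m,n)$.
\end{proposition}

\begin{proof}
By Section~\ref{sec:setup}, $r$ tends to $0$ if $\delta<1$ and to a positive limit if $\delta>1$. Up to $o(1)$, the denominator in Eq.~\eqref{eq:master} is then $1-\delta$ or $r(1-\df_2/n)$, respectively, so it has a positive limit. In particular, the choice of $\kappa$ changes the fraction only by $o(1)$.

\medskip\noindent\textbf{Choice of the perturbation.}
For $w$ with $|w-1|\leqslant\ell^{-3}$, define $\kappa$, $u$ and $b$ by
\begin{equation}
\label{eq:kappa}
\kappa\,u\,b=\lambda,\qquad u=w-\frac{\df_1(\kappa)}n>0,\qquad b=1-\frac{\df_1(\kappa)}m>0 .
\end{equation}
There is a unique solution, since $\kappa ub$ increases from $0$ to $\infty$ on the interval of $\kappa$ where $u,b>0$. As $\df_1(\kappa)<\min(wn,m)$, \textbf{(H3)} keeps $\kappa$ away from zero. Hence $ub\to0$, which forces $\df_1(\kappa)\sim\min(m,n)$, uniformly in $w$. In particular, $\kappa$ is bounded and $u,b\geqslant c\lambda$. We set
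\[
a=u/w\in(0,1),\qquad t=u-a=a(w-1).
\]
The value $w=1$ gives $t=0$. The values $w=1\pm\ell^{-3}$ give $t_-<0<t_+$, with $c\ell^{-5}\leqslant|t_\pm|\leqslant\ell^{-3}$.

\medskip\noindent\textbf{Optimal value.}
We claim that, for each $w$,
\begin{equation}
\label{eq:value}
\Phi(t)\approx uL_1(\kappa)+\sigma^2a=u\,\big(\sigma^2+L_1(\kappa)\big)-\sigma^2t .
\end{equation}
We condition on $S$ and use Prop.~\ref{prop:resolvent} for the rows of $Z$, with $B=[\beta,T]\in\rb^{d\times(m+1)}$ and $A=tC+\lambda I$. W.o.p., $\|B\|=O(1)$ and $A\succcurlyeq\frac\lambda2I$. Since $aC+A=uC+\lambda I=u(C+\kappa bI)$, we have
\[
h(a)=\frac uw+\frac1{wn}\tr\big[C(C+\kappa bI)^{-1}\big]\approx\frac uw+\frac{\df_1(\kappa)}{wn}=1 .
\]
Here we used Eq.~\eqref{eq:S}, after replacing $C$ by its principal submatrix $T^\top T$, which by interlacing changes the trace by at most one. Therefore
\begin{equation}
\label{eq:Z}
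(\hC+A)^{-1}\approx(aC+A)^{-1}=(uC+\lambda I)^{-1}.
\end{equation}
The minimum defining $\Phi$ is a quadratic form in $(\beta,\varepsilon)$, and $\varepsilon$ is centered. It thus suffices to check Eq.~\eqref{eq:value} for $\sigma=0$ and for $\beta=0$.

If $\sigma=0$, the objective equals $x^\top(\hC+A)x-\lambda$ for $x=(1,-\eta)$. For any $M\succ0$, we have $\min_{x_1=1}x^\top Mx=1/(M^{-1})_{11}$. The first diagonal entry of $(uC+\lambda I)^{-1}$ is at least $1/\|uC+\lambda I\|\geqslant c$, so Eq.~\eqref{eq:Z} allows us to replace $\hC+A$ by $uC+\lambda I$ in this minimum. With Eq.~\eqref{eq:S}, we get
\[
\Phi(t)\approx\min_\eta\big\{u\|\beta-T\eta\|^2+\lambda\|\eta\|^2\big\}=u\,\kappa b\,\beta^\top(TT^\top+\kappa bI)^{-1}\beta\approx uL_1(\kappa).
\]

If $\beta=0$, the first row and column of $C$ and $\hC$ vanish, and explicit minimization gives $\Phi(t)=\sigma^2-\frac{\sigma^2}n\tr[\hC(\hC+A)^{-1}]$. By Eq.~\eqref{eq:Z}, $\hC(\hC+A)^{-1}=I-A(\hC+A)^{-1}\approx aC(aC+A)^{-1}$. Hence $\Phi(t)\approx\sigma^2-\sigma^2(h(a)-a)\approx\sigma^2a$, and the claim follows.

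\medskip\noindent\textbf{Slope.}
What remains is deterministic. By Eq.~\eqref{eq:deriv}, the derivative of $\kappa b$ in $\kappa$ is $1-\df_2/m$. Since $u=\lambda/(\kappa b)$, all our quantities are smooth functions of $u$, with $u\frac{d}{du}=-r\kappa\frac{d}{d\kappa}$ and $r\in(0,1)$. Using Eq.~\eqref{eq:deriv} again, together with $t=u-u/w$ and $w=u+\df_1/n=1+o(1)$, we get
\begin{align*}
\frac{d}{du}\big[u(\sigma^2+L_1)\big]&=\sigma^2+(1-r)L_1+rL_2,\\
\frac{dt}{du}=1-\frac1w+\frac{u+r(\df_1-\df_2)/n}{w^2}&=1-\frac1n\big[(1-r)\df_1+r\,\df_2\big]+o(1),
\end{align*}
uniformly in $w$. We now insert Eq.~\eqref{eq:value} in Eq.~\eqref{eq:sandwich}. After division by $t_\pm$, the errors are still at most $\ell^{O(1)}/\sqrt n$. By Cauchy's mean value theorem, each bound is then, up to $o(1)$, the ratio of these two derivatives at an intermediate point, minus $\sigma^2$. This is Eq.~\eqref{eq:master}.
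\end{proof}

\section{Minimum norm estimation with random projections}
\label{sec:rp}

We can now prove the main result of~\cite{bach}. As there, $\sim$ means that the ratio of the two sides tends to one (unless both vanish).

\begin{proposition}[{\cite[Prop.~4]{bach}}]
\label{prop:main}
Assume \textbf{(H1)}--\textbf{(H3)}. If $\delta<1$ and $\df_1(\kappa_m)\sim m$, then, almost surely,
\[
\cR^{(\rm var)}\sim\frac{\sigma^2m}{n-m},\qquad
\cR^{(\rm bias)}\sim\frac{\kappa_m\theta_\ast^\top\Sigma(\Sigma+\kappa_mI)^{-1}\theta_\ast}{1-m/n}.
\]
If $\delta>1$ and $\df_1(\kappa_n)\sim n$, then, almost surely,
\begin{align*}
\cR^{(\rm var)}&\sim\frac{\sigma^2\df_2(\kappa_n)}{n-\df_2(\kappa_n)}+\frac{\sigma^2n}{m-n},\\
\cR^{(\rm bias)}&\sim\frac{\kappa_n^2\theta_\ast^\top\Sigma(\Sigma+\kappa_nI)^{-2}\theta_\ast}{1-\df_2(\kappa_n)/n}+\frac n{m-n}\,\kappa_n\theta_\ast^\top\Sigma(\Sigma+\kappa_nI)^{-1}\theta_\ast .
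\end{align*}
\end{proposition}

\begin{proof}
By homogeneity, we may take $(\|\beta\|,\sigma)=(1,0)$ for the bias and $(0,1)$ for the variance. All four right-hand sides are then bounded away from $0$ and $\infty$, so an additive error $o(1)$ is enough.

For $s>0$, we have $0\leqslant\frac1s-\frac s{s^2+\lambda}\leqslant\lambda/s^3$. By Prop.~\ref{prop:smin}, w.o.p.,
\[
\big\|F^+-(F^\top F+\lambda I)^{-1}F^\top\big\|=O(\lambda\ell^{3/2})=O(\ell^{-1/2}).
\]
Since $\|T\|$ and $\frac1n\E_\varepsilon\|y\|^2$ are $O(1)$ w.o.p., the triangle inequality gives $|\cR^{1/2}-\cR_\lambda^{1/2}|=O(\ell^{-1/2})$. Thus Eq.~\eqref{eq:master} also holds for $\cR$, and it remains to substitute the value of $r$.

If $\delta<1$, then $r\to0$ and $\df_1\sim m$, so
\[
\cR+\sigma^2=\frac{\sigma^2+L_1}{1-m/n}+o(1).
\]
If $\delta>1$, then $\df_1\sim n$, the denominator is equivalent to $r(1-\df_2/n)$, and $\frac{1-r}r\sim\frac{n-\df_2}{m-n}$, so
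\[
\cR+\sigma^2=\frac{\sigma^2+L_2}{1-\df_2/n}+\frac n{m-n}(\sigma^2+L_1)+o(1).
\]
Setting $\sigma=0$ or $\beta=0$ gives the four equivalents.
\end{proof}

We end with the cases left out by \textbf{(H3)}.
\begin{itemize}
\item The regimes $m<n$ and $m>n$ of~\cite{bach} have to be read as $\delta<1$ and $\delta>1$. For instance, if $Z$ and $S$ are Gaussian and $m=n-1<d$, the bias is a function of $S$ times an independent factor distributed as $1+\chi^2_m/\chi^2_2$, which does not concentrate.

\item If $\gamma<\min(\delta,1)$, no $\kappa\geqslant0$ satisfies $\df_1(\kappa)\sim\min(m,n)$. If $\gamma=\min(\delta,1)$, every sequence $\kappa\to0$ does, so the three formulas containing $\kappa$ no longer specify an equivalent.

\item The remaining formula, $\cR^{(\rm var)}\sim\sigma^2m/(n-m)$, still makes sense for $\gamma=\delta<1$, and it follows by monotonicity. By Eq.~\eqref{eq:hw}, which applies equally to the columns of $Z$, w.o.p.\ each column is at squared distance at least $n-d-o(n)$ from the span of the others. The reciprocals of these squared distances form the diagonal of $(Z^\top Z)^{-1}$, so $\tr[(Z^\top Z)^{-1}]\leqslant\frac{\delta}{1-\delta}+o(1)$. If the columns of $U$ are an orthonormal basis of the range of $T$, then $\cR^{(\rm var)}=\sigma^2\tr[(U^\top Z^\top ZU)^{-1}]$, which by interlacing increases with this range. It is therefore at most $\sigma^2\tr[(Z^\top Z)^{-1}]$. For any $\delta'\in(0,\delta)$, it is at least the variance for the first $\lfloor\delta'n\rfloor$ projections, which tends to $\sigma^2\frac{\delta'}{1-\delta'}$ by Prop.~\ref{prop:main}. We conclude by letting $\delta'\to\delta$.
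\end{itemize}

\section{Conclusion}

The four double descent formulas all come from the slope of one optimal value, and that value only requires the equivalent of a single resolvent. The two branches of the curve are the two ways in which the product $\kappa(1-\df_1/n)(1-\df_1/m)$ in Eq.~\eqref{eq:kappa} can tend to zero with $\lambda$: the degrees of freedom reach either the number of projections or the number of observations.

\appendix

\section{Proofs of the random matrix results}
\label{app:rmt}

\subsection{Single resolvent (Proposition~\ref{prop:resolvent})}
\label{app:resolvent}

This is the usual leave-one-out argument~\cite{silverstein,louart}, which is short because all the matrices we invert are positive definite. Let $g_i=B^\top z_i$, $Q=(\hC+A)^{-1}$ and $Q_i=(\hC-\frac1Ng_ig_i^\top+A)^{-1}$. Both inverses have norm at most $\|A^{-1}\|$, and $Q_i$ is independent of $g_i$. The Sherman--Morrison formula gives
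\[
Q=Q_i-\frac{a_i}NQ_ig_ig_i^\top Q_i,\qquad Qg_i=a_iQ_ig_i,\qquad\mbox{with}\quad a_i=\Big(1+\frac1Ng_i^\top Q_ig_i\Big)^{-1}\in(0,1].
\]

\paragraph{Concentration}
Let $v,v'$ be unit vectors. By Eq.~\eqref{eq:hw}, $\|v^\top(Q-Q_i)v'\|_{L^\ell}\leqslant\ell^{O(1)}/n$. If $\E_i$ denotes expectation given $z_1,\dots,z_i$, then $Q-\E Q=\sum_i(\E_i-\E_{i-1})(Q-Q_i)$. Burkholder's inequality gives $\|v^\top(Q-\E Q)v'\|_{L^\ell}\leqslant\ell^{O(1)}/\sqrt n$, so $Q\approx\E Q$.

\paragraph{Expectation}
Consecutive terms in the list
\[
\tfrac1Ng_1^\top Q_1g_1,\qquad\tfrac1N\tr(CQ_1),\qquad\tfrac1N\tr(CQ),\qquad\tfrac1N\tr(C\,\E Q)
\]
differ by at most $\ell^{O(1)}/\sqrt n$ in $L^2$. For the first pair, this is Eq.~\eqref{eq:hw} with $\|BQ_1B^\top\|_F\leqslant\sqrt p\,\ell^{O(1)}$. For the other two, we sum the bounds of the previous paragraph over a basis. Thus $\|a_1-\bar a\|_{L^2}\leqslant\ell^{O(1)}/\sqrt n$, where $\bar a=(1+\frac1N\tr(C\,\E Q))^{-1}$. By symmetry, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:hw},
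\[
\E[Q\hC]=\E[a_1Q_1g_1g_1^\top]\approx\bar a\,\E[Q_1g_1g_1^\top]=\bar a\,\E[Q_1]C\approx\bar a\,\E[Q]C .
\]
Hence $I=\E[Q(\hC+A)]\approx\E[Q](\bar aC+A)$, and so $\E Q\approx(\bar aC+A)^{-1}$.

\paragraph{Identification of the scalar}
The last relation gives $h(\bar a)\approx\bar a\,(1+\frac1N\tr(C\,\E Q))=1$. If $\rho_j\geqslant0$ are the eigenvalues of $A^{-1/2}CA^{-1/2}$, then $h(x)=x+\frac1N\sum_j\frac{x\rho_j}{1+x\rho_j}$, so $h'\geqslant1$. Therefore $|a-\bar a|\leqslant|h(a)-h(\bar a)|\approx0$. The matrices $(\bar aC+A)^{-1}$ and $(aC+A)^{-1}$ differ in norm by at most $|a-\bar a|\,\|C\|\,\|A^{-1}\|^2\approx0$, which ends the proof. \qed

\subsection{Smallest singular value (Proposition~\ref{prop:smin})}
\label{app:smin}

We start from the distance of each row to the span of the others, as in~\cite{tao,derezinski}, and detect the smallest eigenvalue through the trace of a resolvent, as in the barrier method of~\cite{bss}. Transposing $F=Z\Sigma^{1/2}S/\sqrt{nm}$ exchanges $(Z,n)$ and $(S^\top,m)$ and preserves the assumptions. We may thus assume $\delta>1$, and hence $\gamma>1$.

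Let $f_i=T^\top z_i/\sqrt n$ be the rows of $F$, and let $F_i$ be $F$ without its $i$-th row. Let $P_i$ be the orthogonal projection onto the kernel of $F_i$. Let $\rho_{ij}$ be the non-zero eigenvalues of $F_i^\top F_i$, with orthonormal eigenvectors $v_{ij}$. Given $S$, the $P_i$ and $v_{ij}$ are independent of $f_i$.

\paragraph{Distances}
Fix $\tau\in(1,\min(\gamma,\delta))$ and choose $\kappa$ such that $\df_1(\kappa)=\tau n$. With $b=1-\tau n/m$, the product $\kappa b$ has a positive limit. The matrix $H=T^\top T(T^\top T+\kappa bI)^{-1}$ satisfies $0\preccurlyeq H\preccurlyeq I$ and $T^\top T\succcurlyeq\kappa bH$. Since $I-P_i$ has rank less than $n$, Eq.~\eqref{eq:S} gives
\[
\tfrac1n\tr(T^\top TP_i)\geqslant\kappa b\,\big(\tfrac1n\tr H-1\big)\approx\kappa b\,(\tau-1).
\]
We apply Eq.~\eqref{eq:hw} given $S$ and the other rows, using $\|TP_iT^\top\|_F=O(\sqrt n)$. We obtain a constant $\alpha>0$ such that, w.o.p., for all $i$ and $j$,
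\begin{equation}
\label{eq:event}
\|P_if_i\|^2\geqslant\alpha,\qquad(v_{ij}^\top f_i)^2\leqslant c\ell/n .
\end{equation}

\paragraph{From distances to the smallest eigenvalue}
On this event, the rows of $F$ are linearly independent, so the smallest eigenvalue $\rho$ of $K=FF^\top$ is positive. For $x\in[0,\rho)$, let $\phi(x)=\frac1n\tr[(K-xI)^{-1}]$. The $\rho_{ij}$ are the eigenvalues of the principal submatrix $F_iF_i^\top$ of $K$. By interlacing, $\rho_{ij}\geqslant\rho$ and $\sum_j(\rho_{ij}-x)^{-1}\leqslant n\phi(x)$. The Schur complement formula and Eq.~\eqref{eq:event} then give, for every $i$,
\begin{align*}
\frac1{[(K-xI)^{-1}]_{ii}}&=\|f_i\|^2-x-\sum_j\frac{\rho_{ij}\,(v_{ij}^\top f_i)^2}{\rho_{ij}-x}\\
&=\|P_if_i\|^2-x-x\sum_j\frac{(v_{ij}^\top f_i)^2}{\rho_{ij}-x}\ \geqslant\ \alpha-x\big(1+c\ell\,\phi(x)\big).
\end{align*}
In particular, $\phi(0)\leqslant1/\alpha$. As $\phi$ is continuous and tends to infinity at $\rho$, there is $x\in(0,\rho)$ with $\phi(x)=2/\alpha$. For this $x$, some diagonal entry of $(K-xI)^{-1}$ is at least $2/\alpha$, so $\alpha/2\geqslant\alpha-x(1+2c\ell/\alpha)$. Hence
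\[
\rho>x\geqslant\frac{\alpha}{2+4c\ell/\alpha},
\]
which is of order $1/\ell$. \qed

\end{document}
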